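\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic}
\usepackage[round]{natbib}
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\Var}{Var}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cL}{\mathcal{L}}

\title{Width Buys Robustness: Minimax Analysis of\\ Frozen Self-Supervised Representations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Reconstruction-based self-supervised learning (SSL) produces $k$ features in which many downstream tasks are linear. We ask how wide a frozen representation must be if its linear heads are also to be adversarially robust. Suppose that each task, trained separately, can be solved at attack radius $r$ at every decision threshold. We show that the minimax width for solving all such tasks at radius $r/\rho$ is $\exp(\Theta(k/\rho^2))$ under $\cL_\infty$ or $\cL_1$ attacks and $\exp(\Theta(k/\rho^4))$ under $\cL_2$ attacks, up to a polynomial factor in $k$ and a factor $\log(e\rho)$ in the exponent. The lower bound applies to every pretraining method, and for $\cL_\infty$ attacks it holds in a Gaussian model where one input coordinate solves each task. The upper bound uses no labels and does not depend on the input dimension. In particular, adversarial retraining on pseudolabels cannot be replaced by probing a representation of subexponential width without losing an unbounded factor in the radius.
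\end{abstract}

\section{Introduction}

Much of the appeal of SSL is that the expensive training is done once. A representation is learned from unlabeled data and frozen, and each new task only needs a linear head. For reconstruction-based SSL, \citet{lee} justify this practice under conditional independence (CI), and \citet{xing} analyze its minimax optimality.

Adversarial robustness does not fit this scheme as easily. \citet[Example 2]{xing} observe that adversarial training of the head on the reconstructed features gives a biased classifier, even for a Gaussian mixture. They therefore use SSL only to create pseudolabels, and then train a new robust model on the raw inputs. This last stage must be repeated for every task. The first open direction they list is to simplify the procedure.

The most useful simplification would move all adversarial training into the pretext stage. The bias of one particular representation does not rule this out, since a better or somewhat wider one might support robust heads for all tasks at once. This paper determines, up to a logarithmic factor in the exponent, how wide such a representation has to be.

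\paragraph{Model Setup}
Let $X_1\in\R^d$ be the input and $X_2\in\R^k$ the pretext target, with $k\ge4$ and $\E\|X_2\|_2^2<\infty$. The reconstruction task has the solution $\phi^*(x)=\E[X_2\mid X_1=x]$. For $a\in\R^k$ we call $s_a=a^\top\phi^*(X_1)$ a \emph{score}. A \emph{task} is a label $Y\in\{\pm1\}$ jointly distributed with $X_1$. The adversarial risk of a Borel classifier $f:\R^d\to\{\pm1\}$ is
\[
R_Y(f,\epsilon)=P\big(f(x')\ne Y\text{ for some }x'\in B(X_1,\epsilon)\big),
\]
where $B(x,\epsilon)$ is the closed ball in the attack norm. We complete all measures, so that this event is measurable, and put $\sgn0=1$. Pretraining has access to the law of $(X_1,X_2)$, that is, to unlimited unlabeled pairs.

Fix a target error $\delta\in(0,1/2)$ and tolerances $0<\gamma\le\delta/8$ and $0<\eta\le\gamma^{12}$. Positive constants $c,C$ depend only on these three numbers and may change between occurrences. We consider tasks that are linear in the pretext features and can be solved robustly on their own.

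\begin{assumption}\label{as}
A task $Y$ is \emph{$r$-admissible} if there is a score $s_a$ such that:

(1) $\E s_a^4\le3$ and $P(|s_a|\le\gamma)\le\gamma$;

(2) $P(Y\ne\sgn s_a)\le\eta$;

(3) for every $t\in\R$, some classifier $f$ satisfies $R_{\sgn(s_a-t)}(f,r)\le\eta$.
\end{assumption}

Condition (1) holds, for example, for a standard normal score. Condition (2) says that clean SSL succeeds. Condition (3) says that adversarial training on the pseudolabels succeeds wherever the decision threshold is placed. It does not restrict the form of the robust classifiers. Section~\ref{sec:disc} considers requiring it only for $t=0$.

\begin{definition}
A Borel map $\psi:\R^d\to\R^m$ is a representation of \emph{width} $m$. It \emph{serves} $Y$ at radius $\epsilon$ if $R_Y(\sgn(w^\top\psi),\epsilon)\le\delta$ for some $w\in\R^m$. For $\rho\ge1$, the \emph{minimax width} $m_p(k,\rho)$ is the least $m$ with the following property under $\cL_p$ attacks: for every $d$, every law of $(X_1,X_2)$ and every $r>0$, one representation of width $m$ serves all $r$-admissible tasks at radius $r/\rho$.
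\end{definition}

Without an adversary, $\phi^*$ serves every admissible task and has width $k$.

\paragraph{Contributions}
Throughout, let $q=2$ for $p\in\{1,\infty\}$ and $q=4$ for $p=2$. Our main result is
\begin{equation}\label{main}
c\Big(\log k+\frac{k}{\rho^q}\Big)-C\;\le\;\log m_p(k,\rho)\;\le\;C\Big(\log k+\frac{k}{\rho^q}\log(e\rho)\Big),\qquad\rho\ge1 .
\end{equation}

First, we prove the lower bound by showing that robust heads must jointly retain a constant amount of information about each of many noise coordinates, on average. Below the required width their adversarial accuracy is essentially at chance level. The argument also covers neural network heads.

Second, we construct a label-free representation that attains the upper bound. It compresses a large collection of robust predictors with a low-rank kernel that preserves linear scores and has small absolute row sums. Under $\cL_2$ attacks the predictors can be smoothed first, and then only the second-order effect of an attack is amplified. This changes the exponent from $2$ to $4$.

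Finally, we identify two settings where frozen representations do much better: pretext features with few distinct values, and Gaussian data under $\cL_2$ attacks.

\section{Related Works}

\paragraph{Self-Supervised Learning}
\citet{lee} and \citet{xing} study the statistical efficiency of linear heads on reconstructed features. Our tasks are linear in $\phi^*$, as in these works, but we ask one representation to serve many tasks under attack. The use of pseudolabels for robustness is due to \citet{carmon} and \citet{uesato}.

\paragraph{Adversarially Robust Representations}
\citet{garg} construct robust features from graph eigenvectors. \citet{awasthi} find a robust low-rank linear projection when one exists. \citet{zhu} and \citet{nern} bound downstream robustness in terms of properties of a given representation, and \citet{xing24} show that robustness is inherited from adversarial pretraining in a sparse coding model. Robust in-context learners \citep{kumano} read examples of the task, so they are not frozen in our sense. \citet{li} prove exponential lower bounds on network size for a single robust task, whereas each task in our $\cL_\infty$ example is trivial by itself. We know of no earlier work that determines how the width of a shared representation limits its radius relative to separate training.

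\paragraph{Geometric Tools}
For linear maps, our question resembles the study of projection constants \citep{kadec} and of the uniform approximation property \citep{fjs}. Nearly orthogonal vectors give space lower bounds in streaming geometry \citep{agarwal}, and the contrast between one robust coordinate and many weak ones comes from \citet{tsipras}. Lifting to tensor powers is used by \citet{alon} for rank bounds and by \citet{barvinok} for polytope approximation. Our kernel combines that lift with the scaling theorem of \citet{forster}, and is modeled on the de la Vall\'ee Poussin kernel. We also use the regularization of \citet{lasry} and a variant of randomized smoothing \citep{cohen}.

\section{Minimax Lower Bound}\label{sec:lower}

Let $\mathcal N(k,\mu)$ be the largest number of unit vectors in $\R^k$ whose pairwise inner products are at most $\mu$ in absolute value. The following model gives the lower bound for $\cL_\infty$ attacks.

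\begin{example}[Gaussian factor model]\label{ex}
Let $v_1,\dots,v_T$ be such vectors, and let $V$ have rows $v_j^\top$. For independent $Z\sim N(0,I_k)$ and $W\sim N(0,I_T)$ and a small constant $\sigma$, set
\[
X_1=VZ+\sigma W,\qquad X_2=Z,\qquad Y_j=\sgn(v_j^\top Z).
\]
The sign of the $j$th input coordinate solves task $j$ at a constant radius. The other coordinates are also informative about $Y_j$, but an attack of size $O(\mu)$ erases this information. A robust head for task $j$ must therefore respond to the $j$th coordinate itself, including its noise $W_j$.
\end{example}

The next theorem makes this precise. Here $H$ denotes Shannon entropy, in nats.

\begin{theorem}\label{thm:entropy}
For every $\zeta\in(0,1/2)$ there is $c_\zeta\in(0,1)$, depending only on $\zeta$ and $\eta$, with the following property. Let $p\in\{1,2,\infty\}$, $\rho\ge1$ and $1\le T\le\mathcal N(k,c_\zeta\rho^{-q/2})$. There are a law of $(X_1,X_2)$, a radius $r$, and $r$-admissible tasks $Y_1,\dots,Y_T$ such that, for any classifiers $f_1,\dots,f_T$,
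\[
H\big(f_1(X_1),\dots,f_T(X_1)\big)\le c_\zeta T
\quad\Longrightarrow\quad
\frac1T\sum_{j=1}^TR_{Y_j}(f_j,r/\rho)\ge\frac12-\zeta .
\]
For $p\in\{1,\infty\}$, the pair $(X_1,X_2)$ is jointly Gaussian and $d=T$.
\end{theorem}

Linear heads on a narrow representation produce few prediction patterns, even when the features are real numbers of unlimited precision. This gives the width bound.

\begin{theorem}\label{thm:lower}
For $p\in\{1,2,\infty\}$ and $\rho\ge1$, we have $m_p(k,\rho)\ge c\,\mathcal N(k,c\rho^{-q/2})$. Consequently,
\[
m_p(k,\rho)\ge c\max\Big\{k,\ \exp(ck/\rho^q),\ (k/4)^{\lfloor c\sqrt{k/\rho^q}\rfloor}\Big\}.
\]
\end{theorem}

The proofs are in Appendix~\ref{app:lower}. They allow the representation to be designed with full knowledge of all the tasks.

\begin{remark}
The obstruction is not a shortage of labels. With $n$ labeled samples, one can select an accurate pseudolabel and train adversarially on it using the unlabeled distribution. This gives expected risk $3\eta+O(\sqrt{k/n})$ at the full radius $r$ (Lemma~\ref{lem:net}). Thus a retraining stage like that of \citet{xing} achieves something that no narrow frozen representation can.
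\end{remark}

\section{Width Upper Bound}\label{sec:upper}

Up to a small error, the admissible tasks reduce to a list of $e^{O(k)}$ pseudolabels. Storing one robust classifier for each keeps the full radius. To use less width, we compress the vector $F(x)$ of robust score predictions.

On clean data, $F(x)$ is close to the subspace of linear scores, which has dimension at most $k$. Orthogonal projection onto this subspace preserves accuracy, but may amplify the effect of an attack on a single task by $\sqrt k$. Lemma~\ref{lem:kernel} provides a replacement. For each degree $\ell$, it gives a matrix $K$ that fixes the linear scores and has operator norm at most one. The absolute row sums of $K$ have mean square at most
\[
\kappa_\ell=\frac{k+\ell}{\ell+1},
\]
and its rank is at most $\binom{k+2\ell}{2\ell+1}$. Algorithm~\ref{alg} outlines the construction.

\begin{algorithm}[h]
\caption{Label-Free Robust Pretraining}\label{alg}
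\begin{algorithmic}
\STATE \textbf{Input:} the law of $(X_1,X_2)$, radius $r$, factor $\rho$, degree $\ell$.
\STATE Choose a finite net of scores satisfying (1) and (3) of Assumption~\ref{as}.
\STATE For each score, obtain robust classifiers for a grid of thresholds. Smooth and add them to get a robust predictor of the score.
\WHILE{some pseudolabels in the net are not yet served}
\STATE Form the vector $F$ and the kernel $K$ for the remaining scores.
\STATE Append to $\psi(x)$ the coordinates of $KF(x)$ in a basis of the range of $K$.
\ENDWHILE
\STATE \textbf{Output:} $\psi$.
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:upper}
There is a constant $c_0\in(0,1)$ with the following property. Let $\ell\ge0$ be an integer. Suppose that either $\kappa_\ell\le c_0\rho^2$ and the attack norm is arbitrary, or $\kappa_\ell\le c_0\rho^4$ and the attack norm is $\cL_2$. For every law of $(X_1,X_2)$ and every $r>0$, there is a representation of width at most
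\[
Ck\binom{k+2\ell}{2\ell+1}
\]
that serves every $r$-admissible task at radius $r/\rho$. Its construction uses no labels.
\end{theorem}

The proof is in Appendix~\ref{app:upper}. Choosing $\ell$ of order $k/\rho^q$ and comparing with Theorem~\ref{thm:lower} gives the trade-off.

\begin{corollary}\label{cor}
For $p\in\{1,2,\infty\}$, the bounds \eqref{main} hold. Moreover, for any sequence $\rho=\rho_k\ge1$ with $k\to\infty$:

(I) $m_p(k,\rho)$ is bounded by a polynomial in $k$ if and only if $\rho=\Omega(k^{1/q})$;

(II) $m_p(k,\rho)=e^{o(k)}$ if and only if $\rho\to\infty$.
\end{corollary}

\begin{remark}
The factor $\log(e\rho)$ in \eqref{main} corresponds to a familiar gap for spherical codes. For $k^{-1/2}\le\mu\le1/2$, random vectors give a lower bound of order $k\mu^2$ on $\log\mathcal N(k,\mu)$, and \citet{alon} gives an upper bound of order $k\mu^2\log(1/\mu)$. By Theorem~\ref{thm:lower}, removing the logarithm from our upper bound would also remove it from his, for small $\mu$ with $k\mu^2\ge\log k$.
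\end{remark}

\section{Additional Discussions}\label{sec:discussion}\label{sec:disc}

The proofs for this section are in Appendix~\ref{app:disc}.

\subsection{Neural Network Heads}

Replacing the linear head by a small network does not avoid the lower bound.

\begin{proposition}\label{prop:nn}
In the model of Theorem~\ref{thm:entropy}, suppose that heads on a common representation $\psi$ have average risk less than $1/2-\zeta$ at radius $r/\rho$. If $\psi$ has width $m$ and each head is the sign of a feedforward ReLU network with at most $S$ hidden units, then $(m+1)(\log(T+1)+2S)>c_\zeta T$. If $\psi$ takes at most $2^b$ values and the heads are arbitrary, then $b>c_\zeta T$.
\end{proposition}

\subsection{Robustness at a Single Threshold}

Call a task \emph{weakly $r$-admissible} if it satisfies Assumption~\ref{as} with (3) required only for $t=0$. The lower bounds remain valid for this larger class. Part (I) of Corollary~\ref{cor} also remains valid, by the following result.

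\begin{proposition}\label{prop:weak}
Suppose that $\rho\ge C\sqrt k$, or that the attack norm is $\cL_2$ and $\rho\ge Ck^{1/4}$. Then one representation of width $k$ serves all weakly $r$-admissible tasks at radius $r/\rho$.
\end{proposition}

\subsection{Two Favorable Cases}

If $X_1$ and $X_2$ are conditionally independent given a $Q$-valued label that is determined by $X_1$, then $\phi^*(X_1)$ takes at most $Q$ values. This form of CI greatly reduces the loss of radius.

\begin{proposition}\label{prop:ci}
Suppose that $\phi^*(X_1)$ takes $Q\ge2$ values and $\rho\ge C\sqrt{\log Q}$. For any attack norm, one representation of width $Q$ serves all weakly $r$-admissible tasks at radius $r/\rho$.
\end{proposition}

The hard distribution for $\cL_2$ attacks in Theorem~\ref{thm:entropy} is not Gaussian, and the next result explains why.

\begin{proposition}\label{prop:gauss}
Suppose that $(X_1,X_2)$ is centered and jointly Gaussian and the attack norm is $\cL_2$. Then one linear representation of width $k$ serves all weakly $r$-admissible tasks at radius $cr$.
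\end{proposition}

\section{Conclusion}

We have determined how the width of a frozen representation trades against its adversarial radius. In the worst case, keeping a constant fraction of the radius requires width exponential in the pretext dimension, although $k$ features suffice for clean accuracy.

Several questions remain. The two sides of \eqref{main} differ by a factor $\log(e\rho)$. For weakly admissible tasks we have not proved the upper bound at intermediate $\rho$. Our construction works with the unlabeled distribution, and we make no claim about its running time or unlabeled sample size. Finally, the constants depend badly on $\eta$, so the results describe scaling and are not numerical predictions.

\begin{thebibliography}{99}\small
\bibitem[Agarwal and Sharathkumar(2010)]{agarwal} P. Agarwal and R. Sharathkumar. Streaming algorithms for extent problems in high dimensions. \emph{SODA}, 2010.
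\bibitem[Alon(2009)]{alon} N. Alon. Perturbed identity matrices have high rank: proof and applications. \emph{Combin. Probab. Comput.}, 18, 2009.
\bibitem[Awasthi et~al.(2021)]{awasthi} P. Awasthi, V. Chatziafratis, X. Chen and A. Vijayaraghavan. Adversarially robust low dimensional representations. \emph{COLT}, 2021.
\bibitem[Barvinok(2014)]{barvinok} A. Barvinok. Thrifty approximations of convex bodies by polytopes. \emph{IMRN}, 2014.
\bibitem[Carmon et~al.(2019)]{carmon} Y. Carmon, A. Raghunathan, L. Schmidt, P. Liang and J. Duchi. Unlabeled data improves adversarial robustness. \emph{NeurIPS}, 2019.
\bibitem[Cohen et~al.(2019)]{cohen} J. Cohen, E. Rosenfeld and Z. Kolter. Certified adversarial robustness via randomized smoothing. \emph{ICML}, 2019.
\bibitem[Figiel et~al.(1988)]{fjs} T. Figiel, W. B. Johnson and G. Schechtman. Factorizations of natural embeddings of $\ell_p^n$ into $L_r$, I. \emph{Studia Math.}, 89, 1988.
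\bibitem[Forster(2002)]{forster} J. Forster. A linear lower bound on the unbounded error probabilistic communication complexity. \emph{J. Comput. Syst. Sci.}, 65, 2002.
\bibitem[Garg et~al.(2018)]{garg} S. Garg, V. Sharan, B. H. Zhang and G. Valiant. A spectral view of adversarially robust features. \emph{NeurIPS}, 2018.
\bibitem[Haussler(1995)]{haussler} D. Haussler. Sphere packing numbers for subsets of the Boolean $n$-cube with bounded Vapnik--Chervonenkis dimension. \emph{J. Combin. Theory A}, 69, 1995.
\bibitem[Kadec and Snobar(1971)]{kadec} M. Kadec and M. Snobar. Some functionals over a compact Minkowski space. \emph{Math. Notes}, 10, 1971.
\bibitem[Kumano(2026)]{kumano} S. Kumano. Adversarially trained linear transformers are optimal robust in-context learners for Gaussian mixtures. arXiv:2610.07754, 2026.
\bibitem[Lasry and Lions(1986)]{lasry} J.-M. Lasry and P.-L. Lions. A remark on regularization in Hilbert spaces. \emph{Israel J. Math.}, 55, 1986.
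\bibitem[Lee et~al.(2021)]{lee} J. D. Lee, Q. Lei, N. Saunshi and J. Zhuo. Predicting what you already know helps: provable self-supervised learning. \emph{NeurIPS}, 2021.
\bibitem[Li et~al.(2022)]{li} B. Li, J. Jin, H. Zhong, J. Hopcroft and L. Wang. Why robust generalization in deep learning is difficult: perspective of expressive power. \emph{NeurIPS}, 2022.
\bibitem[Nern et~al.(2023)]{nern} L. F. Nern, H. Raj, M. Georgi and Y. Sharma. On transfer of adversarial robustness from pretraining to downstream tasks. \emph{NeurIPS}, 2023.
\bibitem[Tsipras et~al.(2019)]{tsipras} D. Tsipras, S. Santurkar, L. Engstrom, A. Turner and A. Madry. Robustness may be at odds with accuracy. \emph{ICLR}, 2019.
\bibitem[Uesato et~al.(2019)]{uesato} J. Uesato, J.-B. Alayrac, P.-S. Huang, R. Stanforth, A. Fawzi and P. Kohli. Are labels required for improving adversarial robustness? \emph{NeurIPS}, 2019.
\bibitem[Weil(1948)]{weil} A. Weil. On some exponential sums. \emph{Proc. Natl. Acad. Sci.}, 34, 1948.
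\bibitem[Xing et~al.(2022)]{xing} Y. Xing, Q. Song and G. Cheng. Unlabeled data help: minimax analysis and adversarial robustness. \emph{AISTATS}, 2022.
\bibitem[Xing et~al.(2024)]{xing24} Y. Xing, X. Lin, Q. Song, Y. Xu, B. Zeng and G. Cheng. Better representations via adversarial training in pre-training: a theoretical perspective. arXiv:2401.15248, 2024.
\bibitem[Zhu et~al.(2020)]{zhu} S. Zhu, X. Zhang and D. Evans. Learning adversarially robust representations via worst-case mutual information maximization. \emph{ICML}, 2020.
\end{thebibliography}

\appendix
\bigskip
\noindent Appendix~\ref{app:lem} collects the lemmas. Appendices~\ref{app:lower}, \ref{app:upper} and~\ref{app:disc} prove the results of Sections~\ref{sec:lower}, \ref{sec:upper} and~\ref{sec:disc}, respectively.

\section{Lemmas}\label{app:lem}

\begin{lemma}[Nearly orthogonal vectors]\label{lem:code}
For $\mu\in(0,1)$,
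\[
\mathcal N(k,\mu)\ge\max\big\{k,\ \lfloor e^{k\mu^2/4}\rfloor,\ (k/4)^{\lfloor\mu\sqrt k/2\rfloor}\big\}.
\]
\end{lemma}
\begin{proof}
All three constructions are standard. An orthonormal basis gives the first bound. For $T\le e^{k\mu^2/4}$ independent uniform vectors in $\{\pm k^{-1/2}\}^k$, Hoeffding's inequality bounds the probability of a bad pair by $T(T-1)e^{-k\mu^2/2}<1$. This gives the second.

For the third, take a prime $P\in(k/4,k/2]$ and let $n=\lfloor\mu\sqrt k/2\rfloor<P$. To each of the $P^n$ polynomials $g$ over $\mathbb F_P$ with degree at most $n$ and $g(0)=0$, assign the unit vector $P^{-1/2}(e^{2\pi ig(t)/P})_{t\in\mathbb F_P}$ in $\mathbb C^P\subseteq\R^k$. By \citet{weil}, $|\sum_te^{2\pi ig(t)/P}|\le(\deg g-1)\sqrt P$ whenever $1\le\deg g<P$. The inner products are therefore at most $n/\sqrt P\le\mu$ in absolute value.
\end{proof}

\begin{lemma}[A net of pseudolabels]\label{lem:net}
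There are $a_1,\dots,a_T$ with $T\le e(k+1)(2e/\eta)^k$, each satisfying (1) and (3) of Assumption~\ref{as}, such that the pseudolabels $y_j=\sgn s_{a_j}$ obey $\min_jP(Y\ne y_j)\le2\eta$ for every $r$-admissible $Y$. The list does not depend on any labels. Given $n$ independent samples of $(X_1,Y)$, the index $\hat\jmath$ of least empirical error satisfies $\E P(Y\ne y_{\hat\jmath})\le2\eta+O(\sqrt{k/n})$. The same holds for weak admissibility.
\end{lemma}
\begin{proof}
Conditions (1) and (3) do not involve $Y$. Among the vectors satisfying them, take a maximal family whose pseudolabels pairwise disagree with probability greater than $\eta$. The pseudolabels are homogeneous halfspaces in $\phi^*$, so they have VC dimension at most $k$. By \citet{haussler}, an $\eta$-separated subset of such a class has at most $e(k+1)(2e/\eta)^k$ members. Maximality and condition (2) give the approximation. The sampling statement is the usual VC bound for empirical risk minimization.
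\end{proof}

We transfer bounds from pseudolabels to tasks through
\begin{equation}\label{transfer}
R_Y(f,\epsilon)\le R_{y_j}(f,\epsilon)+P(Y\ne y_j).
\end{equation}

\begin{lemma}[Smoothing]\label{lem:smooth}
If $R_y(f,r)\le\eta$, there is a $(1/r)$-Lipschitz function $F:\R^d\to[-1,1]$ with $P(F(X_1)\ne y)\le\eta$. For the $\cL_2$ norm, $F$ can instead be chosen differentiable, with $\|\nabla F\|_2\le\pi/r$ and a $(17/r^2)$-Lipschitz gradient.
\end{lemma}
\begin{proof}
Let $A_\pm=\{x:f\equiv\pm1\text{ on }B(x,r)\}$. Considering midpoints shows that these sets are at distance at least $2r$. The function $u(x)=-1+\min\{2,\operatorname{dist}(x,A_-)/r\}$, with $\operatorname{dist}(x,\emptyset)=\infty$, therefore equals $\pm1$ on $A_\pm$. This proves the first claim.

For the second, we use the following theorem of \citet{lasry}. If $u$ is bounded and uniformly continuous on a Hilbert space and $0<\beta<\alpha$, then
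\[
v(x)=\sup_{z}\inf_{z'}\Big[u(z')+\frac{\|z'-z\|_2^2}{2\alpha}-\frac{\|x-z\|_2^2}{2\beta}\Big]
\]
is differentiable, and its gradient has Lipschitz constant at most $\max\{1/\beta,1/(\alpha-\beta)\}$. Take $\alpha=r^2$ and $\beta=r^2/2$, so this constant is $2/r^2$. The function $v$ is $(1/r)$-Lipschitz, being a supremum of infima of translates of $u$ plus constants. The choice $z'=x$ gives $v\le u$, and the choice $z=x$ gives $v\ge u-1/2$.

Let $\chi(t)=\sin(\pi t)$ for $|t|\le1/2$ and $\chi(t)=\sgn t$ otherwise. Then $F=\chi\circ v$ equals $\pm1$ on $A_\pm$. Its gradient has norm at most $\pi/r$ and Lipschitz constant at most $(\pi^2+2\pi)/r^2\le17/r^2$.
\end{proof}

For the next lemma, let $\mathbf m(b)\in\R^h$ list the monomials of degree $\ell$ in $b\in\R^k$, where $h=\binom{k+\ell-1}{\ell}$. Call $b_1,\dots,b_N$ \emph{generic} if $N\ge h$ and any $h$ of the vectors $\mathbf m(b_i)$ are linearly independent. The monomials are linearly independent functions, so each relevant determinant is a nonzero polynomial. Hence generic lists are dense when $N\ge h$.

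\begin{lemma}[Compression kernel]\label{lem:kernel}
For generic $b_1,\dots,b_N$ there is $K\in\R^{N\times N}$ such that:

(a) $Kg=g$ for every vector of the form $g=(b_i^\top z)_{i\le N}$, $z\in\R^k$;

(b) $0\preceq K\preceq I$;

(c) $\frac1N\sum_i\big(\sum_l|K_{il}|\big)^2\le\kappa_\ell$;

(d) $\operatorname{rank}K\le\binom{k+2\ell}{2\ell+1}$.
\end{lemma}
\begin{proof}
The theorem of \citet{forster} states that $N\ge h$ vectors in $\R^h$, any $h$ of which are independent, can be put in radial isotropic position. That is, there is an invertible matrix $A$ such that, with $\nu_i=\|A\mathbf m(b_i)\|_2$, the unit vectors $n_i=A\mathbf m(b_i)/\nu_i$ satisfy
\[
\sum_in_in_i^\top=\frac NhI_h .
\]
Let $\Pi$ be the orthogonal projection of $\R^N$ onto
\[
\mathcal V=\big\{(P(b_i)/\nu_i)_{i\le N}:P\text{ a homogeneous polynomial of degree }\ell+1\big\}.
\]
Note that $\dim\mathcal V\le\binom{k+\ell}{\ell+1}=h\kappa_\ell$. Define
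\[
K_{il}=\Pi_{il}\,\langle n_i,n_l\rangle .
\]

(a) For fixed $i$, the vector $(\langle n_i,n_l\rangle g_l)_l$ belongs to $\mathcal V$, so $\Pi$ fixes it. Reading its $i$th coordinate gives $(Kg)_i=\langle n_i,n_i\rangle g_i=g_i$.

(b) Let $D_t$ be the diagonal matrix of the $t$th coordinates of $n_1,\dots,n_N$. Then $K=\sum_tD_t\Pi D_t$ and $\sum_tD_t^2=I$.

(c) By Cauchy--Schwarz, $(\sum_l|K_{il}|)^2\le\sum_l\Pi_{il}^2\sum_l\langle n_i,n_l\rangle^2=\Pi_{ii}N/h$. The average over $i$ is $\dim\mathcal V/h\le\kappa_\ell$.

(d) The columns of $\Pi$ lie in $\mathcal V$. Hence each column of $K$ has the form $(P(b_i)/\nu_i^2)_i$ with $P$ homogeneous of degree $2\ell+1$.
\end{proof}

\section{Proofs for Section~\ref{sec:lower}}\label{app:lower}

\begin{proof}[Proof of Theorem~\ref{thm:entropy}]
Set
\[
\sigma=\frac{\eta^2}4,\qquad t_0=2\sqrt{\log(4/\zeta)},\qquad\mu=\frac{\sigma}{16t_0\rho^{q/2}},\qquad
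c_\zeta=\min\Big\{\frac{\sigma}{16t_0},\ \frac{\zeta^2}2e^{-t_0^2/\sigma^2}\Big\}.
\]
By hypothesis there are unit vectors $v_1,\dots,v_T$ with $|v_i^\top v_j|\le\mu$ for $i\ne j$. Take $V,Z,W$ as in Example~\ref{ex}, and put
\[
U=VZ+\sigma W,\qquad X_2=Z,\qquad g_j=v_j^\top Z,\qquad Y_j=\sgn g_j .
\]
Choose $\theta\in(0,\mu]$ so that $M=VV^\top-(1-\theta)I_T$ is invertible. Every entry of $M$ has absolute value at most $\mu$.

\textbf{Part 1: the input.} We take $X_1=\Psi(U)$. We construct $\Psi$, a radius $r$ and a decoder $\widetilde U:\R^d\to\R^T$ such that
\begin{align}
&\|\Psi(u+tMe_j)-\Psi(u)\|_p\le r/\rho\quad\text{for all }u,\ j\text{ and }|t|\le t_0,\label{move}\\
&\E\Gamma^2\le\sigma^2,\quad\text{where }\Gamma=\sup_{x'\in B(X_1,r)}\|\widetilde U(x')-U\|_\infty.\label{decode}
\end{align}
For $p=\infty$, let $\Psi$ and $\widetilde U$ be the identity and let $r=\sigma$. The left side of \eqref{move} is at most $t_0\mu\le r/\rho$, and $\Gamma\le\sigma$. For $p=1$, let $\Psi(u)=M^{-1}u$, $\widetilde U(x)=Mx$ and $r=\sigma/\mu$. The left side of \eqref{move} is at most $t_0\le r/\rho$, and $\Gamma\le\mu r=\sigma$.

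For $p=2$, we encode the coordinates of $M^{-1}u$ in unary. Let $\Delta=\min\{t_0,\sigma/(4T\mu)\}$ and $r^2=\sigma/(8\Delta\mu)$. For a large integer $n$, define
\[
\Psi(u)_{l,i}=1\{(M^{-1}u)_l\ge i\Delta\},\qquad l\le T,\quad-n<i\le n .
\]
The move in \eqref{move} changes at most $t_0/\Delta+1\le2t_0/\Delta=r^2/\rho^2$ bits, as required. Let $\widetilde U(x)=M\hat c(x)$, where $\hat c_l(x)=\Delta(\sum_i1\{x_{l,i}\ge1/2\}-n)$. An attack of radius $r$ changes at most $4r^2$ rounded bits. Writing $C_l=(M^{-1}U)_l$, we get
\[
\Gamma\le\mu\Big(4\Delta r^2+T\Delta+\sum_l|C_l|1\{|C_l|>n\Delta\}\Big)\le\frac{3\sigma}4+\mu\sum_l|C_l|1\{|C_l|>n\Delta\}.
\]
The last sum tends to zero in $L^2$ as $n\to\infty$, so \eqref{decode} holds for large $n$.

\textbf{Part 2: admissibility.} Use the score $s_j=v_j^\top\phi^*(X_1)=\E[g_j\mid X_1]$. Jensen's inequality gives $\E s_j^4\le3$. By \eqref{decode}, the variable $\sup_{x'\in B(X_1,r)}|\widetilde U_j(x')-g_j|$ has $L^2$ norm at most $2\sigma$. So does $|s_j-g_j|$, because $s_j$ is the best predictor of $g_j$ from $X_1$. Outside an event of probability $8\sigma$, both variables are at most $\sqrt\sigma$.

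Also $P(|g_j-t|\le u)\le0.8u$ for all $t\in\R$ and $u>0$. Hence, for each $t$, outside an event of probability $0.8\sqrt\sigma+8\sigma\le\eta$,
\[
\sgn(\widetilde U_j(x')-t)=\sgn(s_j-t)=\sgn(g_j-t)\quad\text{for all }x'\in B(X_1,r).
\]
This proves conditions (2) and (3). Finally, $P(|s_j|\le\gamma)\le0.8(\gamma+\sqrt\sigma)+8\sigma\le0.8\gamma+\eta\le\gamma$.

\textbf{Part 3: the attack.} Fix $j$. Draw an independent $g'\sim N(0,1)$, and put
\[
t=g'-g_j,\qquad Z'=Z+tv_j,\qquad W'=W-(1-\theta)(t/\sigma)e_j .
\]
Then $Z'\sim N(0,I_k)$, the variables $Z',g_j,W$ are independent, and $VZ'+\sigma W'=U+tMe_j$. The event $\mathcal E=\{|t|\le t_0\}$ has $P(\mathcal E^c)\le2e^{-t_0^2/4}=\zeta/2$. On $\mathcal E$, the point $\Psi(VZ'+\sigma W')$ lies in $B(X_1,r/\rho)$ by \eqref{move}.

Let $\beta(z,w)$ be the mean of $f_j(\Psi(Vz+\sigma W))$ when $W_j$ is fixed at $w$ and the other coordinates of $W$ are integrated out. Let $\bar\beta(z)=\E\beta(z,W_j)$. Then
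\[
R_{Y_j}(f_j,r/\rho)\ge\tfrac12\E\big[1_{\mathcal E}\big(1-Y_j\beta(Z',W_j')\big)\big]
\ge\tfrac12-P(\mathcal E^c)-\tfrac12\E\big[1_{\mathcal E}|\beta(Z',W'_j)-\bar\beta(Z')|\big],
\]
where we used $\E[Y_j\bar\beta(Z')]=0$ and $|\bar\beta|\le1$.

The pair $(Z',g_j)$ determines $t$. Given this pair, $W_j'$ is normal with variance one, and on $\mathcal E$ its mean has absolute value at most $t_0/\sigma$. Its density relative to $N(0,1)$ then has $L^2$ norm at most $e^{t_0^2/(2\sigma^2)}$. By Cauchy--Schwarz and then Pinsker's inequality,
\[
\E\big[1_{\mathcal E}|\beta(Z',W'_j)-\bar\beta(Z')|\big]\le e^{t_0^2/(2\sigma^2)}\sqrt{\E(\beta(Z,W_j)-\bar\beta(Z))^2}\le e^{t_0^2/(2\sigma^2)}\sqrt{2I_j},
\]
where $I_j=I(f_j(X_1);W_j\mid Z)$ is the conditional mutual information.

\textbf{Part 4: summing over tasks.} Let $\mathbf f=(f_j(X_1))_{j\le T}$. The $W_j$ are independent given $Z$, so
\[
\sum_jI_j\le\sum_jI(\mathbf f;W_j\mid Z)\le I(\mathbf f;W\mid Z)\le H(\mathbf f).
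\]
By Jensen's inequality, the average risk is at least
\[
\frac12-\frac\zeta2-e^{t_0^2/(2\sigma^2)}\sqrt{\frac{H(\mathbf f)}{2T}} .
\]
This is at least $1/2-\zeta$ when $H(\mathbf f)\le c_\zeta T$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Apply Theorem~\ref{thm:entropy} with $\zeta=(1/2-\delta)/2$ and $T=\mathcal N(k,c_\zeta\rho^{-q/2})$. For heads $w_1,\dots,w_T\in\R^m$ with $m\le T$, Sauer's lemma shows that $(\sgn w_j^\top z)_{j\le T}$ takes at most $(eT/m)^m$ values as $z$ ranges over $\R^m$. Thus $H(\mathbf f)\le m\log(eT/m)$ for every representation of width $m$. If $m\le cT$ with $c$ small enough, this is at most $c_\zeta T$, and some head has risk at least $1/2-\zeta>\delta$. This proves the first claim, and Lemma~\ref{lem:code} gives the second.
\end{proof}

\section{Proofs for Section~\ref{sec:upper}}\label{app:upper}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
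Let $\epsilon=r/\rho$. Take the net of Lemma~\ref{lem:net}, which we may assume is nonempty, and write $s_j=s_{a_j}$. By \eqref{transfer}, it suffices to give every $y_j$ a head with risk at most $3\gamma$.

\textbf{Part 1: robust predictors of the scores.} Let $L=\eta^{-1/4}$, and let $t_1,\dots,t_n$ be the midpoints of $n$ equal subintervals of $[-L,L]$. Apply Lemma~\ref{lem:smooth} to the label $\sgn(s_j-t_i)$ to get $F_{j,i}$, and set $F_j=(L/n)\sum_iF_{j,i}$.

For real $s$, the sum $(L/n)\sum_i\sgn(s-t_i)$ is within $L/n$ of $s$ clipped to $[-L,L]$. The clipping error is $(|s|-L)_+\le s^2/(4L)$. So for large $n$,
\[
\|F_j(X_1)-s_j\|_{L^2}\le2L\sqrt\eta+\frac{\sqrt3}{4L}+\frac Ln\le2.5\,\eta^{1/4}.
\]
The function $F_j$ satisfies the Lipschitz and gradient bounds of Lemma~\ref{lem:smooth} multiplied by $L$.

\textbf{Part 2: compression.} Let $S\subseteq\{1,\dots,T\}$ be nonempty. List each $j\in S$ exactly $h=\binom{k+\ell-1}{\ell}$ times, as $j(1),\dots,j(N)$. Choose generic $b_1,\dots,b_N$ so close to $a_{j(1)},\dots,a_{j(N)}$ that $\|s_{b_i}-s_{j(i)}\|_{L^2}\le\eta^{1/4}/4$. Let $K$ be given by Lemma~\ref{lem:kernel}, and put
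\[
F(x)=(F_{j(i)}(x))_{i\le N},\qquad G(x)=KF(x).
\]
By (a), $K$ fixes $\mathbf s=(s_{b_i})_i$, so $G(X_1)-\mathbf s=K(F(X_1)-\mathbf s)$. By (b) and the triangle inequality,
\begin{equation}\label{clean}
\Big(\frac1N\sum_i\E(G_i(X_1)-s_{j(i)})^2\Big)^{1/2}\le3\eta^{1/4}.
\end{equation}

\textbf{Part 3: the effect of an attack.} Let $\omega_i(x)=\sup_{x'\in B(x,\epsilon)}|G_i(x')-G_i(x)|$. For an arbitrary norm, $\omega_i(x)\le(L/\rho)\sum_l|K_{il}|$.

For the $\cL_2$ norm, let $J$ be the Jacobian of $F$ at $x$. For $x'\in B(x,\epsilon)$, each entry of $F(x')-F(x)-J(x'-x)$ is at most $9L/\rho^2$ in absolute value. Writing $(KJ)_i$ for the $i$th row of $KJ$, we get
\[
\omega_i(x)\le\epsilon\|(KJ)_i\|_2+\frac{9L}{\rho^2}\sum_l|K_{il}|.
\]
By (b), the Frobenius norms satisfy $\|KJ\|_F^2\le\|J\|_F^2\le N(\pi L/r)^2$. Using (c) in both cases, we obtain for every $x$
\begin{equation}\label{osc}
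\frac1N\sum_i\omega_i(x)\le L\Theta,\qquad
\Theta=\begin{cases}\sqrt{\kappa_\ell}/\rho&\text{for an arbitrary norm},\\ \pi/\rho+9\sqrt{\kappa_\ell}/\rho^2&\text{for the }\cL_2\text{ norm}.\end{cases}
\end{equation}
Since $\kappa_\ell\ge1$, a small enough $c_0$ ensures that $\Theta\le\gamma^2/(2L)$.

\textbf{Part 4: serving every task.} Let $D_i=\sup_{x'\in B(X_1,\epsilon)}|G_i(x')-s_{j(i)}|$. By \eqref{clean}, \eqref{osc} and Markov's inequality, at least half of the indices $i$ satisfy
\[
\E D_i\le6\eta^{1/4}+2L\Theta\le6\gamma^3+\gamma^2\le2\gamma^2 .
\]
For such an index,
\[
R_{y_{j(i)}}(\sgn G_i,\epsilon)\le P(|s_{j(i)}|\le\gamma)+P(D_i\ge\gamma)\le3\gamma .
\]
Each $G_i(x)$ is a linear function of the coordinates of $G(x)$ in a basis of the range of $K$. By (d), a representation of width at most $\binom{k+2\ell}{2\ell+1}$ therefore handles at least half of $S$. Start with the whole net, repeat on the indices that remain, and concatenate the representations. At most $1+\log_2T\le Ck$ rounds are needed.
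\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor}]
Write $\lambda=k/\rho^q$. The lower bound in \eqref{main} follows from the first two terms in Theorem~\ref{thm:lower}.

For the upper bound, suppose first that $c_0\rho^q<4$. Use as features one robust classifier for each pseudolabel in Lemma~\ref{lem:net}. By \eqref{transfer}, every admissible task then has a head with risk at most $3\eta$ at radius $r$. The logarithm of the width is $O(k)=O(\lambda)$.

Otherwise take $\ell=\lceil2\lambda/c_0\rceil\le k$. Then $\kappa_\ell\le2k/\ell\le c_0\rho^q$, so Theorem~\ref{thm:upper} applies. Since $k/\ell\le\min\{k,\rho^q\}$,
\[
\log\binom{k+2\ell}{2\ell+1}\le3\ell\log\frac{2ek}\ell\le3\log(2ek)+\frac{6\lambda}{c_0}\log(2e\rho^q).
\]
This proves \eqref{main}, and (II) follows directly. If $\lambda$ is bounded, then $\lambda\log(e\rho)=O(\log k)$, so the width is polynomial. If $\lambda\to\infty$ along a subsequence, the third term in Theorem~\ref{thm:lower} is superpolynomial along it. This proves (I).
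\end{proof}

\section{Proofs for Section~\ref{sec:disc}}\label{app:disc}

\begin{proof}[Proof of Proposition~\ref{prop:nn}]
Under a fixed activation pattern, all preactivations and the output of a head are affine in $\psi$. The prediction of one head is thus determined by the signs of at most $(S+1)2^S\le4^S$ affine functions on $\R^m$. By Sauer's lemma, the $T$ heads produce at most $(4^ST+1)^{m+1}$ prediction vectors. In the second case they produce at most $2^b$. Now apply Theorem~\ref{thm:entropy}.
\end{proof}

The next two proofs share a reduction. Take the weak version of the net in Lemma~\ref{lem:net} and let $\epsilon=r/\rho$. For fixed heads $w_j$ and bounded continuous $\psi$, put
\[
\mathcal H_j(\psi)=\E\sup_{x'\in B(X_1,\epsilon)}\big(1-y_jw_j^\top\psi(x')\big)_+ .
\]
This is nonnegative, convex in $\psi$, and bounds the adversarial risk for $y_j$. It suffices to show that
\begin{equation}\label{red}
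\text{for each strictly positive probability vector }\Lambda,\text{ some }\psi\text{ has }\textstyle\sum_j\Lambda_j\mathcal H_j(\psi)\le3\gamma .
\end{equation}
Indeed, suppose that no $\psi$ has $\max_j\mathcal H_j(\psi)\le4\gamma$. The vectors that dominate some $(\mathcal H_j(\psi))_j$ form a convex set disjoint from $(-\infty,4\gamma]^T$. Separation gives a probability vector $\Lambda$ with $\sum_j\Lambda_j\mathcal H_j(\psi)\ge4\gamma$ for all $\psi$. The weights $0.8\Lambda_j+0.2/T$ then contradict \eqref{red}. Finally, $4\gamma+2\eta\le\delta$.

Given $\Lambda$, equip $\R^T$ with the inner product $\langle u,v\rangle=\sum_j\Lambda_ju_jv_j$ and its norm $\|\cdot\|$. Let $y=(y_j)_j$, and let $F=(F_j)_j$ now be obtained by applying Lemma~\ref{lem:smooth} to each $y_j$. Then $\E\|F(X_1)-y\|\le2\sqrt\eta$.

\begin{proof}[Proof of Proposition~\ref{prop:weak}]
Use the heads $w_j=a_j$. A representation then amounts to a map $G$ into $E=\{(a_j^\top z)_j:z\in\R^k\}$, with $G_j=a_j^\top\psi$. Define
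\[
\Phi(u)=\arg\min_{g\in E}\ \sum_j\Lambda_j\max\{1,|g_j|\}-\langle u,g\rangle+\frac{\gamma^3}2\|g\|^2 .
\]
By strong convexity, $\Phi$ is $\gamma^{-3}$-Lipschitz. For $u=y$, compare with $g=(s_{a_j}/\gamma)_j$ and use $\max\{1,|g_j|\}-y_jg_j\ge(1-y_jg_j)_+$. Condition (1) gives
\[
\E\sum_j\Lambda_j(1-y_j\Phi_j(y))_+\le\gamma+\sqrt3\,\gamma/2 .
\]
Replacing $\Phi(y)$ by $\Phi(F(X_1))$ adds at most $2\sqrt\eta/\gamma^3$, for a total of at most $2\gamma$.

Let $\tau_j^2$ be the sum of the squared $j$th coordinates of an orthonormal basis of $E$. Then $|g_j|\le\tau_j\|g\|$ for $g\in E$, and $\sum_j\Lambda_j\tau_j\le\sqrt k$. For an arbitrary norm take $G=\Phi\circ F$. An attack changes $G_j$ by at most $\tau_j/(\gamma^3\rho)$, so \eqref{red} holds when $\rho\ge\sqrt k/\gamma^4$.

For the $\cL_2$ norm, let $J(x)$ be the Jacobian of $F$, let $\xi\sim N(0,I_d)$, and take
\[
G(x)=\E_\xi\,\Phi\big(F(x)+\epsilon J(x)\xi\big).
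\]
Since $\E\|\epsilon J(x)\xi\|^2\le\pi^2/\rho^2$, we have $\|G(x)-\Phi(F(x))\|\le\pi/(\gamma^3\rho)$. For the same reason, the standard deviations $\varsigma_j(x)$ of $\Phi_j(F(x)+\epsilon J(x)\xi)$ satisfy $\sum_j\Lambda_j\varsigma_j(x)\le\pi/(\gamma^3\rho)$.

For $\|z\|_2\le\epsilon$, consider the intermediate vector
\[
G'=\E_\xi\,\Phi\big(F(x)+\epsilon J(x)(\xi+z/\epsilon)\big).
\]
The $\chi^2$-divergence of $N(z/\epsilon,I_d)$ from $N(0,I_d)$ is at most $e-1$, so $|G'_j-G_j(x)|\le2\varsigma_j(x)$. The arguments of $\Phi$ in $G(x+z)$ and in $G'$ differ by
\[
F(x+z)-F(x)-J(x)z+\epsilon\big(J(x+z)-J(x)\big)\xi,
\]
whose expected norm is at most $26/\rho^2$. Hence $|G_j(x+z)-G'_j|\le26\tau_j/(\gamma^3\rho^2)$. Neither coordinate bound depends on $z$. Altogether,
\[
\sum_j\Lambda_j\mathcal H_j\le2\gamma+\gamma^{-3}\big(3\pi/\rho+26\sqrt k/\rho^2\big),
\]
which is at most $3\gamma$ when $\rho\ge Ck^{1/4}$.
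\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:ci}]
The vector $y$ takes values among $Q$ sign vectors $c_1,\dots,c_Q$, each of norm one. Use the heads $w_j=(c_{i,j})_{i\le Q}$. Let $\xi$ be standard Gaussian for $\langle\cdot,\cdot\rangle$, and let $\nu=\gamma/\sqrt{2\log Q}$. Let $\hat\imath(x)$ be the first index maximizing $\langle F(x)+\nu\xi,c_i\rangle$, and put $\psi_i(x)=P_\xi(\hat\imath(x)=i)$. Then $w_j^\top\psi(x)=\E_\xi c_{\hat\imath(x),j}\in[-1,1]$.

At $x=X_1$, the definition of $\hat\imath$ gives
\[
1-\langle y,c_{\hat\imath}\rangle\le\langle F(X_1)-y+\nu\xi,\ c_{\hat\imath}-y\rangle .
\]
Since $\E\max_i\langle\xi,c_i\rangle\le\sqrt{2\log Q}$, the weighted hinge loss without attack is at most $4\sqrt\eta+\gamma\le2\gamma$. An attack moves $F$ by at most $1/\rho$ in norm. It changes each $w_j^\top\psi$ by at most twice the total variation distance between the two Gaussian laws, hence by at most $1/(\nu\rho)$. So \eqref{red} holds when $\rho\ge\sqrt{2\log Q}/\gamma^2$.
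\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:gauss}]
Let $\Sigma$ be the covariance of $X_1$, let $t=\sqrt{2\log(2/\eta)}$, and let $\Pi$ project onto the eigenvectors of $\Sigma$ with eigenvalues greater than $r^2/t^2$. Choose $\phi^*$ linear and set $\psi(x)=\phi^*(\Pi x)$.

Write the score of a weakly admissible task as $s=\theta^\top X_1$. Condition (1) gives $\Var s\le1$. Split $\theta$ into $\theta_+=\Pi\theta$ and $\theta_-=\theta-\theta_+$. The variables $s_\pm=\theta_\pm^\top X_1$ are independent, and $\|\theta_+\|_2\le t/r$.

We claim that $v=\sqrt{\Var s_-}$ is at most $6\eta$. If $v>0$, put $X'=X_1-2s_-\Sigma\theta_-/v^2$. This vector has the law of $X_1$, its score is $s_+-s_-$, and $\|X'-X_1\|_2\le2(r/t)|s_-|/v$. Suppose that $|s_+|<|s_-|\le tv$. Then $X_1$ and $X'$ have opposite pseudolabels and their balls of radius $r$ meet, so every classifier fails on one of the balls. Therefore
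\[
\frac v2\le\frac2\pi\arctan v\le P(|s_+|<|s_-|)\le2\eta+P(|s_-|>tv)\le3\eta,
\]
which proves the claim.

The clean head $a$, applied to $\psi$, computes $\theta_+^\top x$. An attack of radius $\gamma r/(2t)$ changes this value by at most $\gamma/2$. The adversarial risk at that radius is thus at most
\[
\eta+P(|s|\le\gamma)+P(|s_-|>\gamma/2)\le\eta+\gamma+144\eta^2/\gamma^2\le\delta.\qedhere
\]
\end{proof}

\end{document}
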